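# Periodic Scheduling with Harmonic Periods Is NP-Complete with Three Processing Times and Polynomial with Two

Claude

*Autonomous unpublished manuscript*

**Keywords:** Periodic Scheduling, Harmonic Periods, Height-Divisible 2D Packing, NP-Completeness, Balanced Words.

**Abstract.** We study how far packing-inspired algorithms can go for non-preemptive, strictly periodic scheduling with harmonic periods on one machine. One-dimensional bin packing is polynomial for any fixed number of item sizes. We show that the scheduling problem is NP-complete with only three distinct processing times. These three values are part of the input and are polynomially bounded, while the periods are encoded in binary. Two of the three values form a harmonic set together with the periods, so a single exceptional processing time destroys the known polynomial case. With a fourth, unit processing time, the problem is NP-complete at utilization exactly 100%. The number three is best possible unless P = NP: for $n$ individually listed jobs with $r$ periods and two arbitrary processing times, we give an exact algorithm using $\mathcal O(rn^6)$ arithmetic operations.

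## 1 INTRODUCTION AND RELATED WORK

In a Periodic Scheduling Problem (PSP), every job must be repeated at exactly equal intervals on a shared resource. Time-triggered communication is a typical source of such problems (Lukasiewycz et al., 2009). A network may carry many messages with different periods but only a few message lengths. We ask whether having few lengths makes the problem tractable when the periods are harmonic.

With harmonic periods, the single-machine PSP is strongly NP-complete (Cai and Kong, 1996), even for two periods (Korst et al., 1996). That hardness comes from one-dimensional packing and needs an unbounded number of processing times. In (Korst et al., 1996), the authors also solve in polynomial time the case where the periods and the processing times together form a harmonic set. The closest result to ours is the recent extension in (Hanen et al., 2026). There, the processing times may form a separate harmonic set, and the width of the schedule is minimized.

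Feasible schedules can be described by bin trees (Eisenbrand et al., 2010) or by height-divisible 2D (HD2D) packings (Hanen and Hanzálek, 2020; Grus et al., 2024). In (Grus et al., 2024), the packing view leads to two methods. The first is a constraint model with one bin packing constraint per period. The second is a first fit heuristic that looks ahead by gathering low rectangles into taller *dummy rectangles* through one-dimensional packing. Both methods are thus built from one-dimensional subproblems.

These subproblems are easy when there are few sizes. For $d$ sizes, dynamic programming solves bin packing in time $n^{\mathcal O(d)}$. The problem stays polynomial with multiplicities encoded in binary, for two sizes (McCormick et al., 2001) and for any fixed number of sizes (Goemans and Rothvoss, 2020). Hardness with few job types is known in that encoding when the input lists many machines of different speeds (Koutecký and Zink, 2020). In the PSP there is one machine, and the jobs are listed individually. To our knowledge, its complexity was not known for any fixed $d\ge2$.

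Our contributions are as follows:

- We prove that the PSP with harmonic periods is NP-complete with three distinct processing times, even if only one of them breaks the assumption of (Korst et al., 1996). With four, it is NP-complete at full utilization. The processing times are polynomially bounded, and the periods are not. See Section 3.
- We give a polynomial algorithm for any two processing times. See Section 4.
- We show that the same threshold governs dummy rectangles. With two widths, at most one sub-bin of each height needs a dummy rectangle that mixes widths. With three, arbitrarily many may. See Section 5.

## 2 PROBLEM DEFINITION

An instance lists $n$ jobs, each with an integer processing time and a period from $T_0<\dots<T_{r-1}$. Here $T_k=b_kT_{k-1}$ for integers $b_k\ge2$, and some job has the least period $w=T_0$. Numbers are encoded in binary unless stated otherwise. We must choose start times so that, when each job is repeated with its period, no two occurrences overlap. The utilization $U$ is the sum over all jobs of processing time divided by period.

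A job of period $T_k$ has *level* $k$. We identify it with a rectangle whose width is its processing time and whose height is $H_k=T_{r-1}/T_k$. Let $H=H_0$. By Theorem 1 of (Grus et al., 2024), a schedule exists if and only if these rectangles can be packed into a $w\times H$ bin so that each vertical coordinate is a multiple of the height of its rectangle. Explicit formulas convert one solution into the other.

The bin consists of $H$ *rows*. A *sub-bin of level* $k$ is a block of $H_k$ consecutive rows that starts at a multiple of $H_k$. Each sub-bin of level $k-1$ has $b_k$ *children* of level $k$, and the sub-bins of level $r-1$ are the rows.

A packing assigns every job to a sub-bin of its own level, and the job then *meets* all rows of that sub-bin. The *content* of a row is the vector that counts the jobs of each width meeting it. The *load* of a content is its total width.

An assignment can be realized if and only if every row has load at most $w$. Indeed, it suffices to push the rectangles to the left in order of non-increasing height, which gives the canonical form of (Grus et al., 2024). We therefore use the word *packing* for such an assignment.

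The problem is in NP. Given an assignment, we check for each job that the jobs assigned to its sub-bin and to the ancestors of that sub-bin have total width at most $w$.

## 3 THREE PROCESSING TIMES

This section proves our lower bound.

**Theorem 1.** *The PSP with harmonic periods is NP-complete on instances with the following properties, where $N\ge3$ is part of the input and is given in unary:*

1. *every processing time is $N$, $N(N-1)$ or $N^2-1$;*
2. *the least period is $w=N(N-1)(N+2)$, and every period is $w$ times a power of two;*
3. *$1-1/N^2\le U\le1$.*

*If processing time $1$ is also allowed, the problem is NP-complete with $U=1$.*

Notice that $1\mid N\mid N(N-1)\mid w$. Hence, apart from $N^2-1$, all processing times and periods belong to one harmonic set.

We first show that the three widths can fill a row optimally in only a few ways. We then use these to store numbers in the sub-bins of level 1, and to test sums of the stored numbers at later levels.

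### 3.1 Passive and Active Rows

We use three types of jobs. Each type also has a *weight*, which serves only in the analysis.

| type | width | weight |
|---|---|---|
| A | $N$ | $1$ |
| B | $N^2-1$ | $N+1$ |
| C | $N(N-1)$ | $N$ |

Level 0 will consist of a single A-job, which meets every row. Throughout Section 3, we leave this job out of all contents, loads and weights. The remaining width is
$$W=w-N=N(N^2+N-3).$$
A content $(\alpha,\beta,\gamma)$ counts the A-, B- and C-jobs, in this order. Put $\Lambda=N^2+2N-2$.

**Lemma 1.** *A content of load at most $W$ has weight at most $\Lambda$. The contents of load at most $W$ and weight exactly $\Lambda$ are:*

- *the* passive *contents $(N-2-t,\ t,\ N+1-t)$ for $0\le t\le N-2$, of load $W-t$;*
- *the* active *content $(N-2,\ N,\ 0)$, of load $W$.*

*Proof.* The stated loads and weights follow by substitution. Now consider any content of load at most $W$. Dividing the load inequality by $N$ and using integrality gives
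$$\alpha+N\beta+(N-1)\gamma\le N^2+N-3+\lfloor\beta/N\rfloor. \tag{1}$$
Since $(N+1)(N^2-1)>W$, we have $\beta\le N$.

If $\beta=N$, then (1) reads $\alpha+(N-1)\gamma\le N-2$. So $\gamma=0$, and the weight is at most $N-2+N(N+1)=\Lambda$. Equality holds only for the active content.

If $\beta<N$, then (1) reads
$$(\alpha+\beta)+(N-1)(\beta+\gamma)\le (N-2)+(N-1)(N+1). \tag{2}$$
Hence $\beta+\gamma\le N+1$. The weight equals the left side of (2) plus $\beta+\gamma$, so it is at most $\Lambda$. Equality requires $\beta+\gamma=N+1$ and $\alpha+\beta=N-2$, which describes the passive contents. ∎

*Example.* For $N=5$, the widths are $5$, $24$ and $20$, and $W=135$. The passive contents are $(3,0,6)$, $(2,1,5)$, $(1,2,4)$ and $(0,3,3)$. The active content is $(3,5,0)$.

We call A-jobs and B-jobs *data jobs*. A passive row meets exactly $N-2$ data jobs, and an active row meets exactly $2N-2$. The reduction relies on the absence of any value in between.

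### 3.2 The Sum Tests Problem

An instance of SUM TESTS consists of an integer $N\ge3$, a power of two $K\ge2$, an integer $\tau$, and $M\ge1$ *tests* $(h_j,\sigma_j)$ with $h_j\in\{1,2\}$. All numbers are unary integers and satisfy
$$0\le\sigma_j\le\min(\tau,N-2),\qquad \tau\le(K-1)(N-2). \tag{3}$$
A *solution* is a sequence $t_1,\dots,t_K\in\{0,\dots,N-2\}$ with sum $\tau$ such that every $\sigma_j$ is a sum of $h_j$ terms of the sequence. The same term may be used twice.

Related generating set problems are known to be NP-hard (Collins et al., 2007; Fagnot et al., 2009). We need unary numbers and a prescribed total, so we give a direct proof.

**Lemma 2.** *SUM TESTS is NP-hard.*

*Proof.* We reduce from VERTEX COVER (Karp, 1972). Let the graph have vertices $1,\dots,\nu$ and edges $1,\dots,m$, where $m\ge1$. Let $\kappa$ be the bound on the cover size, with $1\le\kappa\le\nu$.

Put $K=2m+\kappa+1$. Adding an isolated edge, or an isolated path with two edges, and raising $\kappa$ by one preserves the answer. These operations increase $K$ by 3 and by 5, respectively. Every increase of at least 8 can be obtained in this way, so we may assume that $K$ is a power of two.

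Define
$$\tau_0=(\kappa+1)\nu+1,\qquad D=\tau_0+1,\qquad N=2mD+2.$$
For each edge $e$ and each endpoint $v$ of $e$, let $a_{e,v}=(m+e)D-v$. These $2m$ numbers are distinct because $D>\nu$. The tests are $(1,a_{e,v})$ for all such pairs, and $(2,(m+e)D)$ for all edges $e$. Finally, let $\tau=\tau_0+\sum a_{e,v}$.

Every tested value is at most $2mD=N-2$, and $\tau\ge2mD$. Also, $\tau$ is a sum of $2m+1\le K-1$ numbers, each at most $N-2$. So (3) holds.

Suppose that there is a cover, which we may take to have exactly $\kappa$ vertices. Take the $2m$ numbers $a_{e,v}$, the $\kappa$ vertices of the cover, and $\tau_0$ minus the sum of these vertices. This sequence is a solution.

Conversely, take a solution. Every $a_{e,v}$ occurs in it, and we set aside one occurrence of each. The remaining $\kappa+1$ terms, which we call *free*, have sum $\tau_0$. One of them exceeds $\nu$, so at most $\kappa$ of them are vertices.

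Consider the test for an edge $e$. Two free terms sum to less than $2D\le(m+e)D$. Two terms that were set aside sum to at least $2(m+1)D-2\nu>2mD$. Hence $(m+e)D=a_{e',v}+t$ for some free term $t$. Then $D$ divides $t-v$, while $|t-v|\le\tau_0<D$. So $t=v$ and $e'=e$. The vertices among the free terms therefore cover all edges. ∎

### 3.3 PSP Instance Associated with a Sum Tests Instance

Given an instance of SUM TESTS, we use the levels $0,\dots,M+1$, with $b_1=K$ and $b_2=\dots=b_{M+1}=4$. Thus
$$H=K4^M,\qquad H_{j+1}=4^{M-j}\quad(0\le j\le M).$$
Let $g_j=3$ for $1\le j<M$, and let $g_M=4$. Summing geometric series gives
$$\sum_{j=1}^M g_jH_{j+1}=H_1, \tag{4}$$
$$\sum_{i=j+1}^M h_iH_{i+1}\le\tfrac23\,(H_{j+1}-1)<H_{j+1}\qquad(0\le j\le M). \tag{5}$$

The following table gives the numbers of jobs. The instance $I$ consists of the A-, B- and C-jobs. The instance $I^+$ also contains the *unit jobs*, which have width 1.

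| level | A | B | C | unit |
|---|---|---|---|---|
| $0$ | $1$ | $0$ | $0$ | $0$ |
| $1$ | $K(N-2)-\tau$ | $\tau$ | $0$ | $0$ |
| $j+1$, for $1\le j\le M$ | $\sigma_j$ | $h_jN-\sigma_j$ | $(g_jK-h_j)(N+1)-(g_j\tau-\sigma_j)$ | $g_j\tau-\sigma_j$ |

All entries are non-negative by (3). In particular, $\tau\le(K-1)(N+1)$ shows that the last C-entry is at least $(g_j-h_j)(N+1)$. There are $\mathcal O(MKN)$ jobs, and the periods have polynomially many bits.

**Lemma 3.** *If the SUM TESTS instance has a solution, then $I^+$ has a packing.*

*Proof.* Assign $N-2-t_i$ A-jobs and $t_i$ B-jobs to the $i$-th sub-bin of level 1. This uses all jobs of level 1. We call this sub-bin *open with index $i$*.

For $j=1,\dots,M$, we pack level $j+1$ as follows. There is one open sub-bin of level $j$ for each index $i$, and its rows so far have content $(N-2-t_i,t_i,0)$. If $j<M$, one child of each open sub-bin receives no job and becomes open with the same index. This leaves $g_j\ge3$ children for each index.

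Write $\sigma_j$ as a sum of $h_j\le2$ terms of the solution. For each term $t_i$ of this sum, choose a different remaining child with index $i$. Give it $t_i$ A-jobs and $N-t_i$ B-jobs. Its rows become active.

There are $g_jK-h_j$ other remaining children, and their values $t_i$ sum to $g_j\tau-\sigma_j$. Give each of them $N+1-t_i$ C-jobs and $t_i$ unit jobs. Its rows become passive, and the unit jobs raise their load to $W$.

We have used exactly the jobs of level $j+1$, and no load exceeds $W$. ∎

**Lemma 4.** *Consider any packing of $I$, and let $t_i$ be the number of B-jobs assigned to the $i$-th sub-bin of level 1. Then $t_1,\dots,t_K$ is a solution. Moreover:*

1. *the $i$-th sub-bin of level 1 holds $N-2-t_i$ A-jobs and contains a passive row;*
2. *for each test $(1,\sigma_j)$, some sub-bin of level 1 with $t_i=\sigma_j$ contains an active row.*

*Proof.* *All rows are passive or active.* Let $E=KN(N+1)-N\tau$. The jobs of level 1 have total weight
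$$K(N-2)+N\tau=K\Lambda-E.$$
The jobs of level $j+1$ have total weight
$$\sigma_j+(N+1)(h_jN-\sigma_j)+N\big[(g_jK-h_j)(N+1)-g_j\tau+\sigma_j\big]=g_jE.$$
By (4), the weights of all rows sum to $(K\Lambda-E)H_1+EH_1=\Lambda H$. By Lemma 1, every row has weight exactly $\Lambda$, and so is passive or active.

*The number of active rows.* Let $R$ be this number. Counting the pairs formed by a row and a data job meeting it gives
$$(N-2)H+NR=K(N-2)H_1+N\sum_{j=1}^Mh_jH_{j+1}.$$
Since $H=KH_1$, we obtain
$$R=\sum_{j=1}^Mh_jH_{j+1}. \tag{6}$$

*Level 1.* By (5) with $j=0$, we have $R<H_1$. So every sub-bin of level 1 contains a passive row, and therefore holds at most $N-2$ data jobs. There are $K(N-2)$ data jobs at this level, so each sub-bin holds exactly $N-2$. This proves property 1, and shows that $0\le t_i\le N-2$ and $\sum t_i=\tau$.

*The later levels.* Call a sub-bin of level at least 2 *marked* if a data job is assigned to it. Each of its rows meets more than $N-2$ data jobs and is therefore active. It follows that a marked sub-bin holds at most $N$ data jobs.

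We prove by induction on $j$ that exactly $h_j$ sub-bins of level $j+1$ are marked, that each holds exactly $N$ data jobs, and that they are disjoint from all marked sub-bins of smaller levels.

Assume this for the smaller values of $j$. A row in a marked sub-bin of a smaller level already meets $2N-2$ data jobs and cannot meet another. This gives the disjointness. By (5) and (6), the number of active rows outside those sub-bins is
$$\sum_{i=j}^Mh_iH_{i+1}<(h_j+1)H_{j+1}.$$
Thus at most $h_j$ sub-bins of level $j+1$ are marked. Together they hold $h_jN$ data jobs, and each holds at most $N$. This completes the induction.

Finally, take a marked sub-bin of level $j+1$ inside the $i$-th sub-bin of level 1. The jobs assigned to these two sub-bins account for all $2N-2$ data jobs in each of its rows. An active row meets $N-2$ A-jobs, so the marked sub-bin holds exactly $t_i$ A-jobs. Summing over the $h_j$ marked sub-bins expresses $\sigma_j$ as a sum of $h_j$ of the values $t_i$. This also proves property 2. ∎

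**Proof of Theorem 1.** A packing of $I^+$ contains a packing of $I$. By Lemmas 3 and 4, each of $I$ and $I^+$ is feasible if and only if the SUM TESTS instance has a solution. By Lemma 2, both feasibility questions are NP-hard. The processing times and periods have the required form.

It remains to compute the utilizations. Let $E'=KN(N^2-1)-(N^2-N-1)\tau$. In $I^+$, the jobs of level 1 have total width $KW-E'$, and those of level $j+1$ have total width $g_jE'$. By (4), the total area is $WH$. With the job of level 0 it is $wH$, so $I^+$ has $U=1$.

By (4) again, the unit jobs have area at most $\tau H_1\le(N-2)H$. Since $w\ge N^3$, the instance $I$ has $1-1/N^2\le U\le1$. ∎

## 4 TWO PROCESSING TIMES

We now show that the number of processing times in Theorem 1 cannot be reduced, unless P = NP.

**Theorem 2.** *If there are at most two distinct processing times, then the PSP with harmonic periods can be decided with $\mathcal O(rn^6)$ arithmetic operations. When a feasible schedule exists, one can be constructed in polynomial time.*

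The proof replaces packings by simpler objects called profiles. It then shows that one path in the tree of sub-bins carries all the irregularity of a suitable profile.

### 4.1 Profiles

Let the widths be $p<q$, where one of them may be unused. Contents now count all jobs, including those of level 0. The load of $(\alpha,\beta)$ is $\lambda(\alpha,\beta)=p\alpha+q\beta$. Inequalities and minima of vectors are taken componentwise.

Let $\mathbf n_k\in\mathbb N^2$ count the jobs of level $k$, and define
$$\mathbf D_0=\mathbf n_0,\qquad \mathbf D_k=b_k\mathbf D_{k-1}+\mathbf n_k.$$
A *profile* $z$ gives each row a vector in $\mathbb N^2$ of load at most $w$. For a sub-bin $V$, let $z(V)$ be the minimum of $z$ over its rows. The profile is *valid* if
$$\sum_{V\text{ of level }k}z(V)\ge\mathbf D_k\qquad(0\le k<r). \tag{7}$$

**Lemma 5.** *The row contents of a packing form a valid profile. Conversely, for every valid profile $z$ there is a packing in which the content of each row is at most the value of $z$ on that row.*

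*Proof.* Given an assignment of the levels $0,\dots,k$ and a sub-bin $V$ of level $k$, let $u(V)$ count the jobs assigned to $V$ and its ancestors. These vectors sum to $\mathbf D_k$ over level $k$. In a packing, every row of $V$ has content at least $u(V)$, which proves (7).

Conversely, assign the levels in increasing order while maintaining $u(V)\le z(V)$. A child has a value of $z$ at least that of its parent, so the inequality holds before the jobs of level $k$ are assigned. By (7), the unused amounts at that moment sum to at least $\mathbf D_k-b_k\mathbf D_{k-1}=\mathbf n_k$, or to at least $\mathbf n_0$ when $k=0$. Hence these jobs can be assigned. ∎

### 4.2 Exchange between Two Sub-Bins

For $0\le j\le\lfloor w/q\rfloor$, let $f(j)=\lfloor(w-jq)/p\rfloor$. For $j\ge1$, let $\delta_j=f(j-1)-f(j)$. With $\theta=q/p$, the sum of any $i$ consecutive terms of $\delta$ is $\lfloor i\theta\rfloor$ or $\lceil i\theta\rceil$.

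Thus $\delta$ is a *balanced word*. The next lemma uses the minimal-length argument that is standard for such words (Lothaire, 2002, Chapter 2). A *factor* is a block of consecutive terms.

**Lemma 6.** *Let $X$ and $Y$ be non-empty factors of $\delta$. After possibly interchanging $X$ and $Y$, there are $\ell\ge1$, a prefix $\pi_1\dots\pi_\ell$ of $X$ and a suffix $\rho_1\dots\rho_\ell$ of $Y$ such that $\pi_i\le\rho_i$ for all $i$.*

*Proof.* Write $\mathrm{pre}_i$ and $\mathrm{suf}_i$ for the sums of the first and of the last $i$ terms of a word. Suppose that $Y$ is not longer than $X$, and let $Y$ have length $L$ and sum $S$.

Since $\mathrm{pre}_L(X)\le\mathrm{suf}_L(X)+1$, we have $\mathrm{pre}_L(X)\le S$ or $S\le\mathrm{suf}_L(X)$. After interchanging the words in the second case, there is an $\ell\ge1$ with $\mathrm{pre}_\ell(X)\le\mathrm{suf}_\ell(Y)$. Take the least such $\ell$, and let $\pi$ and $\rho$ be the corresponding prefix and suffix. If $\ell=1$, we are done.

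Otherwise, minimality gives $\mathrm{pre}_i(\pi)>\mathrm{suf}_i(\rho)$ for $1\le i<\ell$. So $\mathrm{pre}_i(\pi)=\lceil i\theta\rceil$ and $\mathrm{suf}_i(\rho)=\lfloor i\theta\rfloor$. For each such $i$,
$$\begin{aligned}
\textstyle\sum\rho&=\mathrm{pre}_i(\rho)+\mathrm{suf}_{\ell-i}(\rho)\le\lceil i\theta\rceil+\lfloor(\ell-i)\theta\rfloor\\
&\le\mathrm{pre}_i(\pi)+\mathrm{suf}_{\ell-i}(\pi)=\textstyle\sum\pi\le\sum\rho .
\end{aligned}$$
Equality holds throughout. Hence $\pi$ and $\rho$ have the same prefix sums, and $\pi=\rho$. ∎

A sub-bin is *mixed* in a profile if the profile is not constant on its rows.

**Lemma 7.** *A feasible instance with two widths has a valid profile with at most one mixed sub-bin at each level.*

*Proof.* Start with any valid profile. Raising first coordinates preserves validity, so we may assume that every row has a vector $(f(j),j)$. We call $j$ the *index* of the row.

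*Columns.* Let $V$ be a mixed sub-bin of level $k$, whose least and greatest indices are $j^-<j^+$. Its *columns* are $j^-+1,\dots,j^+$. The *height* $x_j$ of column $j$ is the number of rows of $V$ with index at least $j$. The heights are non-increasing and lie strictly between $0$ and $H_k$.

Fix a level $m\ge k$. The contribution of the sub-bins inside $V$ to the left side of (7) at level $m$ is at most
$$\frac{H_k}{H_m}\big(f(j^+),\,j^-\big)+\sum_{j=j^-+1}^{j^+}\left(\delta_j\Big\lfloor\frac{H_k-x_j}{H_m}\Big\rfloor,\ \Big\lfloor\frac{x_j}{H_m}\Big\rfloor\right). \tag{8}$$
Indeed, a sub-bin of level $m$ gains $1$ in the second coordinate from column $j$ exactly when all its rows have index at least $j$. It gains $\delta_j$ in the first coordinate exactly when all its rows have index below $j$.

Conversely, take any non-increasing sequence of integers $x_j\in[0,H_k]$ for the same columns. Give the $i$-th row from the top of $V$ the index $j^-+|\{j:x_j\ge i\}|$. The rows of index at least $j$ are then the top $x_j$ rows. So the contribution of $V$ equals (8) for every $m\ge k$ simultaneously. All indices stay in $[j^-,j^+]$, so $z(V)$ does not decrease. The new number of columns of $V$ is the number of $x_j$ strictly between $0$ and $H_k$.

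*The exchange.* Suppose that two sub-bins $V,V'$ of level $k$ are mixed. Apply Lemma 6 to the factors of $\delta$ given by their columns. After possibly interchanging $V$ and $V'$, we obtain:

- the first $\ell$ columns of $V$, with $\delta$-values $\pi_i$ and heights $y_1\ge\dots\ge y_\ell$;
- the last $\ell$ columns of $V'$, with $\delta$-values $\rho_i\ge\pi_i$ and heights $y'_1\ge\dots\ge y'_\ell$.

Replace these heights by
$$\tilde y_i=\min(H_k,\ y_i+y'_i),\qquad \tilde y'_i=\max(0,\ y_i+y'_i-H_k).$$
Both new sequences are non-increasing. We have raised the first heights of $V$ and lowered the last heights of $V'$, so the full sequences of heights remain non-increasing. Refill $V$ and $V'$ from their new heights as described above.

*Validity.* At levels below $k$, the left side of (7) does not decrease, because neither $z(V)$ nor $z(V')$ decreases.

Now let $m\ge k$, and write $[x]=\lfloor x/H_m\rfloor$. We have $\tilde y_i+\tilde y'_i=y_i+y'_i$. Moreover, $\tilde y_i=H_k$ or $\tilde y'_i=0$, so one of the two new heights is divisible by $H_m$. Therefore
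$$[\tilde y_i]+[\tilde y'_i]=[y_i+y'_i]\ge[y_i]+[y'_i],$$
and in the same way
$$[H_k-\tilde y_i]+[H_k-\tilde y'_i]\ge[H_k-y_i]+[H_k-y'_i].$$
The first inequality settles the second coordinate of (8). For the first coordinate, multiply the second inequality by $\pi_i$ and add
$$(\rho_i-\pi_i)[H_k-\tilde y'_i]\ge(\rho_i-\pi_i)[H_k-y'_i].$$
Thus the new profile is valid.

*Termination.* Each exchange decreases the total number of columns at level $k$. After finitely many exchanges, at most one sub-bin of level $k$ is mixed. We do this for $k=1,2,\dots$ in turn. An exchange changes only rows of mixed sub-bins, whose ancestors are already mixed. It therefore creates no new mixed sub-bin at a smaller level. ∎

### 4.3 The Algorithm

**Proof of Theorem 2.** We claim that the instance is feasible if and only if there are vectors $u_0\le\dots\le u_{r-1}$ in $\{0,\dots,n\}^2$ and $e_1,\dots,e_{r-1}$ in $\mathbb N^2$ such that:

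- **(a)** $\lambda(u_{r-1})\le w$;
- **(b)** the items counted by $e_k$ fit into $b_k-1$ one-dimensional bins of capacity $w-\lambda(u_{k-1})$;
- **(c)** all the following vectors are non-negative:
$$s_0=u_0-\mathbf n_0,\qquad s_k=b_ks_{k-1}+e_k+u_k-u_{k-1}-\mathbf n_k.$$

Suppose that the instance is feasible, and take a profile from Lemma 7. Truncate all its entries at $n$. The result still dominates the row contents of the packing given by Lemma 5, so it is valid. Truncation creates no mixed sub-bin.

The parent of a mixed sub-bin is mixed. Hence all mixed sub-bins lie on one path $V_0\supset\dots\supset V_{r-1}$. Let $u_k=z(V_k)$. Let $e_k$ be the sum of $z(V)-u_{k-1}$ over the $b_k-1$ children $V\ne V_k$ of $V_{k-1}$. Then (a) and (b) hold.

The profile is constant on every sub-bin outside the path. So the left side $Z_k$ of (7) satisfies
$$Z_k=b_k(Z_{k-1}-u_{k-1})+(b_k-1)u_{k-1}+e_k+u_k. \tag{9}$$
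It follows that $s_k=Z_k-\mathbf D_k$, which gives (c).

Conversely, suppose that (a)–(c) hold, and fix any path $V_0\supset\dots\supset V_{r-1}$. Give the row $V_{r-1}$ the vector $u_{r-1}$. For each $k\ge1$, match the children of $V_{k-1}$ other than $V_k$ with the bins in (b). Give all rows of such a child the vector $u_{k-1}$ plus the content of its bin.

This is a profile with $z(V_k)\ge u_k$. If we count $u_k$ in place of $z(V_k)$, then the sums in (7) satisfy (9) and equal $\mathbf D_k+s_k$. So the profile is valid, and the claim is proved.

To bound the number of states, let $\hat s_0=s_0$ and
$$\hat s_k=\min\big(b_k\hat s_{k-1}+e_k+u_k-u_{k-1},\ (n,n)\big)-\mathbf n_k.$$
Clearly $\hat s_k\le s_k$. In each coordinate, the two sequences agree until the first truncation. From then on, that coordinate of $\hat s_k$ is at least $n$ minus the number of jobs of that width at levels up to $k$, and so is non-negative. Hence (c) is equivalent to $\hat s_k\ge0$ for all $k$. We may also truncate $e_k$ at $n$, since this preserves (b) and does not change the vectors $\hat s_k$.

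We first compute, for all $u,e\in\{0,\dots,n\}^2$ with $\lambda(u)\le w$, the least number of bins of capacity $w-\lambda(u)$ needed for $e$. Trying all contents of the last bin takes $\mathcal O(n^6)$ operations in total.

We then compute the reachable pairs $(u_k,\hat s_k)\in\{0,\dots,n\}^4$ level by level. A transition is made in two steps. The first chooses $e_k$ and records $u_{k-1}$ together with $\min(b_k\hat s_{k-1}+e_k,(n,n))$. The second chooses $u_k$. Each step has $\mathcal O(n^4)$ states and $\mathcal O(n^2)$ choices, which gives $\mathcal O(rn^6)$ operations.

To recover a packing, follow the proof of Lemma 5. For each width, keep a list of unused places, each given by the number of its sub-bin. An unused place yields $b_k$ places at the next level, and $e_k$ and $u_k-u_{k-1}$ supply new ones. Truncating the lists at $n$ is exactly the recurrence for $\hat s_k$, so the construction takes polynomial time. ∎

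The algorithm works on the HD2D instance and does not need a job at level 0. For two widths, binary search therefore finds the least width of the bin. Packing into several identical bins is also covered, by stacking them as in (Hanen et al., 2026).

*Example.* Take one job of length 2 and period 9, and six jobs of lengths $3,3,2,2,2,2$ and period 18. The instance is feasible, with lengths $3,2,2$ in each of the two rows. All five first fit and best fit heuristics compared in (Grus et al., 2024) put both jobs of length 3 in the same row and fail. So these heuristics do not already solve the case of Theorem 2.

## 5 LIMITS OF PACKING-INSPIRED ALGORITHMS

### 5.1 Dummy Rectangles

Call a sub-bin $V$ of a packing *simple* if the componentwise maximum of the contents of its rows has load at most $w$.

In a simple sub-bin, the lower rectangles of each width can be stacked into columns as tall as $V$. By interval coloring, the number of columns needed is the greatest number of these rectangles meeting one row. The columns of all widths then fit side by side. So the look-ahead for $V$ can be made exact with dummy rectangles that each have an original width and contain only rectangles of that width. In a sub-bin that is not simple, such dummy rectangles do not fit.

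**Theorem 3.** *Every feasible instance with two widths has a packing in which at most one sub-bin of each level is not simple.*

*In contrast, for every power of two $K\ge2$, there is a feasible instance with three widths and $\mathcal O(K^3)$ jobs with the following property. It has $K$ sub-bins of level 1, and in every packing none of them is simple. Moreover, after levels 0 and 1 are placed, their free widths are pairwise distinct.*

*Proof.* The first statement follows from Lemmas 5 and 7.

For the second, take $N=K+1$, $\tau=K(K-1)/2$, and the tests $(1,0),\dots,(1,K-1)$. Condition (3) holds, and the solutions are exactly the permutations of $0,\dots,K-1$. The instance $I$ of Section 3.3 has $\mathcal O(K^3)$ jobs and is feasible by Lemma 3.

By Lemma 4, in any packing each sub-bin of level 1 contains both a passive and an active row. The maximum of these two contents has weight greater than $\Lambda$, so it does not fit by Lemma 1. The free width of the $i$-th sub-bin is
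$$W-N(N-2)-(N^2-N-1)\,t_i,$$
and the values $t_i$ are pairwise distinct. ∎

### 5.2 Scope of the Lower Bound

In the instances of Theorem 1, packing the jobs of one level into a given list of free widths is a polynomial problem, because there are at most four sizes. Even so, unless P = NP, no polynomial algorithm finds a schedule for every feasible instance. This applies to any way of combining exact one-dimensional subroutines, any construction of dummy rectangles, and any portfolio of heuristics that runs in polynomial time.

Since $w$ is polynomially bounded, Theorem 1 also excludes a fully polynomial approximation scheme for the least width of an HD2D packing with three widths, unless P = NP.

Our reduction uses exponentially long periods, and we do not claim strong NP-completeness. Such a claim is unlikely to hold. With $d$ processing times, there are at most $(n+1)^{dr}$ multisets of jobs. Dynamic programming over them computes the least width needed in one sub-bin, and in up to $n$ sibling sub-bins, with $n^{\mathcal O(dr)}$ operations. Since $r\le1+\log_2H$, this is quasi-polynomial when $d$ is fixed and the periods are polynomially bounded.

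## 6 Conclusion

We determined how the complexity of the single-machine PSP with harmonic periods depends on the number of distinct processing times. With two, an exchange argument on balanced words leaves one mixed sub-bin per level and yields a polynomial algorithm. With three, the problem is NP-complete, even when only one processing time lies outside a harmonic set containing all the other data. The interaction between the periods is therefore a source of hardness separate from that of one-dimensional packing.

For utilization exactly 100%, the setting of the instances generated in (Grus et al., 2024), we proved polynomiality for two processing times and NP-completeness for four. The case of three processing times at full utilization remains open.
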